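\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\newcommand{\x}{{\bf x}}
\newcommand{\w}{{\bf w}}
\newcommand{\PP}{{\cal P}}
\newcommand{\DD}{{\cal D}}
\newcommand{\sa}{{\sf a}}
\newcommand{\sbb}{{\sf b}}
\begin{document}

\begin{center}
{\large\bf UNSMOOTHED BULK CORRELATIONS FOR DETERMINISTIC PLUS UNITARY INVARIANT RANDOM HAMILTONIANS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the connected two-level correlation function of $H=H_0+\varphi$, without smoothing, in the bulk of the spectrum. Here $H_0$ is a bounded deterministic Hermitian matrix and the law of $\varphi$ is unitary invariant. When $\varphi$ has a fixed bounded spectrum, whose limiting distribution has at least three points of support, we determine this function pointwise, with all its oscillating terms. The error is smaller than its envelope by a factor $1/N$, uniformly from coincident to macroscopically separated energies. For a distribution $e^{-N\Tr V(\varphi)}$ with any confining polynomial $V$, we deduce that the sine law holds pointwise at all separations tending to zero. For one-cut regular $V$ we obtain the leading behavior at all separations.
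\end{abstract}

\section{Introduction}

Let $H=H_0+\varphi$ be the sum of a deterministic Hermitian $N\times N$ matrix and of a random one whose law is invariant under unitary conjugation. Its eigenvalues $\lambda_i$ have the correlation functions
\begin{equation}
R_1(x)=\Big\langle\sum_i\delta(x-\lambda_i)\Big\rangle,\qquad
R_2(x,y)=\Big\langle\sum_{i\ne j}\delta(x-\lambda_i)\delta(y-\lambda_j)\Big\rangle ,
\end{equation}
and we put $R_{2c}(x,y)=R_2(x,y)-R_1(x)R_1(y)$.

Br\'ezin, Hikami and Zee [1] computed a smoothed version of $R_{2c}$, by letting $N\to\infty$ in the connected two-point Green's function before approaching the real axis. For Gaussian $\varphi$, and to first order in a quartic coupling, they found that $N^2G_{2c}(z,w)=-\partial_z\partial_w\log D(z,w)$ with an explicit $D$. They deduced the short distance behavior $-1/[2\pi^2(x-y)^2]$ and conjectured it for every potential.

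The smoothed problem is now well understood. For $\varphi=UBU^*$, with $B$ fixed and $U$ Haar distributed, the global covariance is known [2,3], and Bao, Schnelli and Xu [4] proved a central limit theorem on mesoscopic scales in the bulk. On the scale $1/N$, Che and Landon [5] proved sine kernel universality, against smooth test functions and with an error $N^{-c}$, under regularity assumptions on the spectra. These results give no pointwise information. Nor do they detect the oscillations of $R_{2c}$ at large separations, where $R_{2c}$ is smaller than $R_2$ by a factor of up to $N^2$. The unsmoothed function has been computed when a determinantal formula exists, as for $H_0=0$ [6] or for Gaussian $\varphi$ [7]. For Wigner matrices He and Knowles [8] treat mesoscopic separations, after averaging out the oscillations. A supersymmetric approach to non-Gaussian invariant disorder was proposed in [9].

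Here we remove the smoothing. We first take $H_0=A$ and $\varphi=UBU^*$, where $A,B$ are diagonal, with eigenvalues $a_i,b_i$ and eigenvalue distributions $\mu_A,\mu_B$. The Green's function $G=1/F$ of the free convolution $\mu_A\boxplus\mu_B$ is determined by
\begin{equation}\label{sub}
\int\frac{d\mu_A(a)}{u-a}=\int\frac{d\mu_B(b)}{v-b}=\frac1F,\qquad F=u+v-z .
\end{equation}
For $\im z>0$ there is a unique solution with $\im u,\im v>0$ [10]. We say that a real $x$ is in the {\em bulk} of a pair of measures if (\ref{sub}) has such a solution at $z=x$. When neither measure is a point mass and one has at least three points of support, this includes the open set on which the density $\rho$ of the free convolution is positive and finite ([11]; see [4], Lemma 3.1).

We write $x^\pm=x\pm i0$, and define
\begin{equation}\label{D}
D(z,w)=\frac{(z-w)\,(F(z)-F(w))}{(u(z)-u(w))\,(v(z)-v(w))},\qquad
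\theta(x)=\pi\,(\mu_A\boxplus\mu_B)(x,\infty),
\end{equation}
where $D$ is extended by continuity. We also need $\Theta=2N\theta$ and
\begin{equation}
\Lambda(x,y)=\left|\frac{D(x^+,y^-)}{D(x^+,y^+)}\right|,\qquad
\gamma(x)=\lim_{y\to x}\frac{\Lambda(x,y)}{2\pi|x-y|}.
\end{equation}
The answer is the function
\begin{align}\label{T}
{\cal T}[D](x,y)={}&-\frac1{2\pi^2}\,\partial_x\partial_y\log\Lambda\nonumber\\
&+\frac2\pi\big[\gamma(x)\sin\Theta(x)\,\partial_y+\gamma(y)\sin\Theta(y)\,\partial_x\big]\log\Lambda\nonumber\\
&+2\gamma(x)\gamma(y)\sum_\pm(\Lambda^{\pm2}-1)\cos\big(\Theta(x)\pm\Theta(y)\big).
\end{align}
Its first line is the smoothed correlation.

\begin{theorem}
Let $\mu,\nu$ be probability measures on $[-C_0,C_0]$, the support of $\nu$ containing at least three points. Let $I$ be a compact subset of their bulk. There are $\delta,C,N_0>0$ with the following property. If $N\ge N_0$, if $\|A\|,\|B\|\le C_0$, and if $\mu_A,\mu_B$ are within L\'evy distance $\delta$ of $\mu,\nu$, then $R_1$ and $R_2$ are functions on $I$ and $I^2$, and almost everywhere there
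\begin{align}
|R_1(x)-N\rho(x)+2\gamma(x)\cos\Theta(x)|&\le C/N,\label{one}\\
|R_{2c}(x,y)-{\cal T}[D](x,y)|&\le\frac{CN}{1+N^2(x-y)^2}.\label{two}
\end{align}
\end{theorem}

The envelope of ${\cal T}[D]$ is $N^2/[1+N^2(x-y)^2]$, so the error is smaller by $1/N$ at every separation. No rate of convergence or regularity of $\mu_A,\mu_B$ is required.

Next let $\varphi$ have the distribution $Z^{-1}e^{-N\Tr V(\varphi)}$ of [1], where $V$ is a polynomial of even degree $d\ge2$ with positive leading coefficient. Let $\nu$ be its equilibrium measure. We call $V$ {\em one-cut regular} if $\nu$ is supported on an interval $[t_0-2t_1,t_0+2t_1]$, its density is positive inside and vanishes exactly as a square root at the ends, and the variational inequality is strict outside. In that case we define $\tau(z)$ by $v(z)=t_0+t_1(\tau+1/\tau)$ and $|\tau|<1$.

\begin{theorem}
Let $\|H_0\|\le C_0$, let the eigenvalue distribution of $H_0$ converge to $\mu$, and let $I$ be a compact subset of the bulk of $(\mu,\nu)$.

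(a) For every such $V$, if $I$ is an interval, then uniformly on $I^2$
\begin{equation}\label{sine}
R_{2c}(x,y)=-\frac{\sin^2\big(\pi\int_x^yR_1\big)}{\pi^2(x-y)^2}+O\Big(\frac N{1+N|x-y|}\Big).
\end{equation}

(b) If $V$ is one-cut regular, then uniformly on $I^2$
\begin{equation}\label{full}
R_{2c}(x,y)={\cal T}[D_V](x,y)+o\Big(\frac{N^2}{1+N^2(x-y)^2}\Big),
\end{equation}
where $D_V(z,w)=(1-\tau(z)\tau(w))D(z,w)$, and $u,v,F,\theta$ are computed from $(\mu_{H_0},\nu)$.
\end{theorem}

We proceed in several steps. After collecting some identities, we prescribe one or two eigenvalues and integrate over their eigenvectors, as is done for non-Hermitian matrices in [12]. The integrand is positive, and an operator concavity inequality locates its maximum. There remains an average of characteristic polynomials. We treat it with Haagerup's factorization [13] and a variant of Zirnbauer's color-flavor transformation [14]. The oscillations come from additional saddle points, as in the work of Andreev and Altshuler [15]. The disconnected part must then be subtracted to a relative accuracy $N^{-3}$, and Lagrange interpolation does this with no calculation beyond the Gaussian order. Finally we average over the spectrum of $\varphi$.

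\section{One-point Green's function on the real axis}

For $p=x^\pm$ in the bulk, and $u,v,F$ taken at $p$, put
\begin{equation}
X_p(a)=\sqrt{\frac{\im u}{\im v}}\Big(\frac F{u-a}-1\Big),\qquad
Y_p(b)=\sqrt{\frac{\im v}{\im u}}\Big(\frac F{v-b}-1\Big).
\end{equation}
By (\ref{sub}) and $\im F=\im u+\im v$, these functions have mean zero and norm one in $L^2(\mu_A)$ and $L^2(\mu_B)$. Partial fractions give
\begin{equation}\label{DT}
D(p,q)=1-T^A_{pq}T^B_{pq},\qquad T^A_{pq}=\int X_pX_q\,d\mu_A,\quad T^B_{pq}=\int Y_pY_q\,d\mu_B .
\end{equation}

If $p,q$ are on the same side of the axis, then $|1-D(p,q)|<1$. Otherwise $Y_p$ and $\bar Y_q$ would be proportional at three points, hence everywhere, although their poles differ. On opposite sides, (\ref{D}) shows that $D(x^+,y^-)/(x-y)$ does not vanish and is purely imaginary at $x=y$.

The Jacobian of (\ref{sub}) is a non-zero multiple of $D(p,p)$. Hence $u,v$ continue holomorphically across $I$ from either side, and depend continuously on the two measures. The same holds for
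\begin{equation}\label{L}
L(z)=\int\log(u-a)\,d\mu_A+\int\log(v-b)\,d\mu_B-\log F .
\end{equation}
The right hand side is stationary in $u,v$. Thus $L'=G$, and $L(z)=\int\log(z-t)\,d(\mu_A\boxplus\mu_B)(t)$. We write $L(x^\pm)=\omega(x)\pm i\theta(x)$; note that $\theta'=-\pi\rho<0$.

We shall use the matrix, evaluated at $x^+$,
\[
g(x)=c(x)\begin{pmatrix}(u-x)/\sqrt{\im u}&1/\sqrt{\im u}\\ v/\sqrt{\im v}&-1/\sqrt{\im v}\end{pmatrix}.
\]
The matrix $g^*g$ is real. We choose $c(x)>0$ so that $\Gamma_*=(g^*g)^{-1}$ has upper left entry $1$. Then
\begin{equation}\label{g}
g\binom1{x-a}=\frac{c\,(u-a)}{\sqrt{\im u}}\,\hat\alpha(a),\qquad
g\binom1b=\frac{c\,(v-b)}{\sqrt{\im v}}\,\hat\beta(b),
\end{equation}
where $\hat\alpha=\binom1{X_{x^+}}$ and $\hat\beta=\binom{Y_{x^+}}1$ satisfy
\begin{equation}\label{iso}
\int\hat\alpha\hat\alpha^*d\mu_A=\int\hat\beta\hat\beta^*d\mu_B=1 .
\end{equation}
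These formulas extend, block by block, to a Hermitian matrix in place of $x$.

A {\em symbol} is a function each of whose derivatives, including the zeroth, is bounded uniformly in $N,A,B$. The letter $r$ always denotes a symbol. A quantity is {\em negligible} if it is $O(N^{-j})$ for every $j$. We write $c_N$ for positive constants depending only on $N$ and on the number $k$ introduced below. The facts on oscillatory integrals that we need are (B1)--(B4) of Appendix B.

By compactness we may keep all energies in a small neighborhood $\cal U$ of two fixed, possibly equal, points of $I$. Strict inequalities and nondegeneracy conditions on compact sets need only be checked for $(\mu,\nu)$, since they persist for small $\delta$. We may also assume that $A$ and $B$ have simple spectra, because the uniform bounds (\ref{one}) and (\ref{two}) pass to limits at fixed $N$.

\section{The ensemble with prescribed eigenvalues}

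Replace $H$ by $V_1^*AV_1+V_2^*BV_2$, with $V_1,V_2$ independent and Haar distributed. For $k=1$ or $2$, write its first $k$ columns as $\binom MC$, with $M$ of size $k\times k$. Let $\tilde H$ be the lower right block. Put $P(z)=\det(z-H)$ and $\tilde P(z)=\det(z-\tilde H)$, and let $\Delta$ denote the Vandermonde determinant.

For each of the two summands, the first $k$ columns have a square integrable density. Indeed the Harish-Chandra--Itzykson--Zuber formula gives
\[
|\langle e^{i\Tr TV_1^*AV_1}\rangle|\le C(A)\prod_{i<j}(1+|t_i-t_j|)^{-1},
\]
on taking divided differences within clusters of the eigenvalues $t_i$ of $T$. Let $T$ have first columns $\binom{T_1}{T_2}$ and a vanishing lower right block. It has generically $2k$ non-zero eigenvalues, with $\prod|t_i|=\det S$, where $S=T_2^*T_2$. Since $dT_2\propto(\det S)^{N-2k}dS$, the square of the bound is integrable for large $N$.

A convolution of two $L^2$ functions is continuous. This remains true if we insert a polynomial in $\tilde H$, which is a sum of products of bounded functions of the two summands. The law of $H$ is therefore $dM\,dC$ times a measure in $\tilde H$ which is weakly continuous in $(M,C)$. Let $\PP_\x$ be this measure at $M=\x={\rm diag}(x_j)$ and $C=0$, multiplied by the constant of Weyl's integration formula. That formula, applied after an invariant mollification which we then remove, gives
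\begin{equation}\label{KR}
\Big\langle\sum_{i_1,\dots,i_k\ {\rm distinct}}\ \prod_j\delta(x_j-\lambda_{i_j})\,f\Big\rangle
=\Delta(\x)^2\,\PP_\x\Big[f\prod_j\tilde P(x_j)^2\Big].
\end{equation}
Here $f$ is a function of $\x$ and of the remaining eigenvalues, which on the right are those of $\tilde H$. In particular the eigenvalues of $H$ are almost surely simple.

To make $\PP_\x$ explicit, let $\Psi_A,\Psi_B$ be the first $k$ columns of $V_1,V_2$, and form the $N\times2k$ matrices
\[
{\sf F}_A=(\Psi_A,\ \Psi_A\x-A\Psi_A),\qquad {\sf F}_B=(\Psi_B,\ B\Psi_B).
\]
The condition $(M,C)=(\x,0)$ says that $U=V_1V_2^*$ maps ${\sf F}_B$ to ${\sf F}_A$. Given the $\Psi$'s, $U$ is uniform among such unitaries. The Gram matrices $\Gamma_A={\sf F}_A^*{\sf F}_A$ and $\Gamma_B={\sf F}_B^*{\sf F}_B$ must then coincide, and they lie in
\[
{\cal G}=\{\Gamma>0:\ \Gamma_{00}=1,\ \Gamma_{01}=\Gamma_{01}^*\},
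\]
where the indices refer to $k\times k$ blocks. The off-diagonal block $C_B$ of the second summand is uniform given $S=C_B^*C_B$, and $\det S=\det\Gamma_B$; the same holds for the first. Each density thus carries a factor $(\det S)^{2k-N}$, and the volume element of the convolution carries its inverse. Hence
\begin{equation}\label{P}
\PP_\x[f]=c_N\int_{\cal G}d\Gamma\,(\det\Gamma)^{2k-N}\int d\Psi_Ad\Psi_B\,
\delta(\Gamma_A-\Gamma)\,\delta(\Gamma_B-\Gamma)\,\langle f\rangle_U .
\end{equation}
All measures here are flat. The delta functions fix the diagonal blocks and the Hermitian part of the off-diagonal block, and on their support $\Gamma_A=\Gamma_B=\Gamma$.

Define $E$ by $g(\x)\Gamma g(\x)^*=e^E$. The columns of ${\sf F}_Ag^*e^{-E/2}$ form an orthonormal basis of a space $\cal K$ of dimension $2k$. We denote by $[\,\cdot\,]$ the compression of an operator to $\cal K$, written in this basis. With $\varphi=UBU^*$, the matrices $[f(A)]$ and $[f(\varphi)]$ depend only on the $\Psi$'s. Let $\PP^0_\x$ be the part of (\ref{P}) selected by a fixed smooth cutoff to a small neighborhood of $E=0$.

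\begin{prop}
There is a normalization ${\cal N}(\x)=c_Nn(\x)e^{-2N\sum\omega(x_j)}$, with $n$ and $1/n$ symbols, such that $\PP_\x-\PP_\x^0$ has mass at most $e^{-cN}|{\cal N}|$ and
\[
\PP^0_\x[{\cal F}]={\cal N}(\x)\,({\cal F}_*+r/N).
\]
Here $\cal F$ is any fixed polynomial in the entries of matrices $[f(A)]$, $[f(\varphi)]$, and the bounded functions $f$ may depend on parameters as symbols. The value ${\cal F}_*$ results from the substitutions
\begin{equation}\label{star}
[f(A)]\to\int f\,\hat\alpha\hat\alpha^*d\mu_A,\qquad [f(\varphi)]\to\int f\,\hat\beta\hat\beta^*d\mu_B .
\end{equation}
\end{prop}

The proof is given in Appendix A.

\section{Averages of characteristic polynomials}

\begin{prop}
Fix $m$. For $w_1,\dots,w_m\in\cal U$ and signs $\sigma_l$, put $p_l=w_l^{\sigma_l}$. Then
\begin{equation}\label{char}
\frac{\PP_\x[\prod_l\tilde P(w_l)]}{{\cal N}(\x)}
=\sum_\sigma\frac{e^{N\sum L(p_l)}}{\prod_{l,l'}D(p_l,p_{l'})^{1/2}}
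\prod_{l,j}\frac{D(p_l,x_j^+)D(p_l,x_j^-)}{w_l-x_j}\Big(1+\frac rN\Big),
\end{equation}
up to a negligible multiple of $e^{N\sum\omega(w_l)}$. This holds uniformly over distinct points, however close. The symbol $r=r(\x;p_1,\dots,p_m)$ is symmetric in the $p_l$.
\end{prop}

In the denominator each pair $l<l'$ contributes $D(p_l,p_{l'})$, and the diagonal roots are principal. The proof has five steps.

\medskip\noindent
{\em i) Integration over $U$.} Let $W$ be a Hermitian $m\times m$ matrix with eigenvalues $w_l$. Take $u,v,F,X,Y$ at $W^+$, and put $\sa(a)=\binom1{X(a)}$ and $\sbb(b)=(1,-Y(b))$. On $\mathbb C^m\otimes\mathbb C^N$, direct multiplication gives
\begin{equation}\label{haag}
W-H=F^{-1}(v-\varphi)\,\sbb(\varphi)\sa(A)\,(u-A).
\end{equation}
Thus $\prod_lP(w_l)=e^{N\Tr L(W^+)}\det\sbb(\varphi)\sa(A)$.

Given the $\Psi$'s, we have $\varphi=U'\varphi_0U'^*$, where $U'$ is the identity on $\cal K$ and Haar distributed on ${\cal K}^\perp$. Put $N'=N-2k$. The last determinant equals $(\det U')^m\det(\sbb(\varphi_0)U'^*\sa(A))$. By the Cauchy--Binet formula it is linear in the operator $(\det U')^m\bigwedge U'^*$ on $\bigwedge(\mathbb C^{2m}\otimes{\cal K}^\perp)$.

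The average of this operator is the projection on the vectors which transform by $\det^m$. By skew Howe duality [16] they form an irreducible representation of $U(2m)$. Its dimension $d_N$ is a polynomial of degree $m^2$ in $N$. For every $2m\times m$ isometry $\zeta$, it contains the top exterior power of ${\rm ran}\,\zeta\otimes{\cal K}^\perp$. By Schur's lemma the projection is $d_N$ times the average, over the Grassmannian, of the projections on these lines. Therefore
\begin{equation}\label{cf0}
\langle\det\sbb\sa\rangle_U=d_N\int d\zeta\ [t^{mN'}]\,
\det\big(\sbb(\varphi_0)(1_{\cal K}+t\,\zeta\zeta^*1_{{\cal K}^\perp})\sa(A)\big),
\end{equation}
where $[t^{mN'}]$ extracts the top coefficient.

Complete $\zeta$ to a unitary $(\zeta,\zeta_\perp)$, and put ${\sf x}=\zeta_\perp^*\sa\,(\zeta^*\sa)^{-1}$ and ${\sf y}=(\sbb\zeta)^{-1}\sbb\zeta_\perp$. The matrix in (\ref{cf0}) is $\sbb\zeta\,(1_{\cal K}+t1_{{\cal K}^\perp}+{\sf y}1_{\cal K}{\sf x})\,\zeta^*\sa$. It follows that
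\begin{align}
e^{-N\Tr\omega(W)}\Big\langle\prod_lP(w_l)\Big\rangle_U&=d_N\int d\zeta\,e^{N\Phi(W,\zeta)}\det(1+[{\sf y}][{\sf x}]),\label{cf}\\
\Phi=i\Tr\theta(W)&+\int\log\det\zeta^*\sa\,d\mu_A+\int\log\det\sbb\zeta\,d\mu_B .\nonumber
\end{align}

\medskip\noindent
{\em ii) The dominant set.} We have $\int\sa\sa^*d\mu_A=\int\sbb^*\sbb\,d\mu_B=1$. Strict concavity of $\log\det$ then gives $\re\Phi\le0$. Equality holds exactly when $\zeta^*\sa(a)$ and $\sbb(b)\zeta$ are unitary on the supports of the two measures.

The matrix $O=\bar gg^{-1}$ is unitary, since $g^*g$ is real. By (\ref{g}) and the scalar case of (\ref{haag}),
\begin{equation}\label{side}
O\,\sa_+=\sa_-\frac{\bar u-a}{u-a},\qquad \sbb_+O^{-1}=\frac F{\bar F}\,\frac{\bar v-b}{v-b}\,\sbb_- ,
\end{equation}
where $\pm$ indicates the side of the axis. For an orthogonal projection $\Pi$ on $\mathbb C^m$, put $\zeta_\Pi=\binom10(1-\Pi)+O(W)^{-1}\binom10\Pi$. We claim that $\re\Phi=0$ exactly on
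\[
{\cal C}=\{(W,\zeta_\Pi):\ \Pi W=W\Pi\}.
\]
By (\ref{side}), $\Phi=i\Tr\theta(W)(1-2\Pi)$ on $\cal C$. This also fixes the branch of $\Phi$ near $\cal C$.

Conversely, suppose that $\sbb(b)\zeta=(v-b)^{-1}(c_0-bc_1)$ is unitary for three values of $b$. Then $(c_0-bc_1)(c_0-bc_1)^*=(v-b)(v-b)^*$ identically. We may take $c_1=1$, and then $c_0=v-iJ$, with $J$ Hermitian and $J^2=i(Jv^*-vJ)$. The kernel of $J$ is invariant under the normal matrix $v^*$, so the projection $\Pi$ on the range of $J$ commutes with $v$. On this range $i(v^*J^{-1}-J^{-1}v)=1$, whose only solution is $J=2\im v$. Thus $\zeta$ and $\zeta_\Pi$ have the same range.

By (\ref{sub}), $\Pi$ also commutes with $F$ and with $\im u=\im(F-v)$. Unitarity of $\zeta_\Pi^*\sa=1-\Pi+\Pi\frac{\bar u-a}{u-a}$ forces $\Pi$ to commute with $\frac{\bar u-a}{u-a}=1-2i\im u\,(u-a)^{-1}$. Hence it commutes with $u$, and with $W=u+v-F$. The claim follows.

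To bound (\ref{cf}) elsewhere, expand $\det(1+[{\sf y}][{\sf x}])$ in exterior powers, of order at most $2km$. For a square matrix $Q$, the number $|\det Q|\,\|\bigwedge^jQ^{-1}\|$ is a product of all but $j$ singular values, so it is at most $\varepsilon^{-j/2}\det(QQ^*+\varepsilon)^{1/2}$. The integrand is therefore bounded, for all $\Psi_A,\Psi_B$, by
\[
C_\varepsilon\exp\frac N2\Big[\int\log\det(\zeta^*\sa\sa^*\zeta+\varepsilon)\,d\mu_A
+\int\log\det(\zeta^*\sbb^*\sbb\zeta+\varepsilon)\,d\mu_B\Big].
\]
This is at most $C_\varepsilon e^{Nm\varepsilon}$, so we may replace $\PP_\x$ by $\PP^0_\x$. By Dini's theorem it is exponentially small outside any neighborhood of $\cal C$, for small $\varepsilon$. Proposition 1 now gives, up to an exponentially small error,
\begin{equation}\label{f}
f(W):=\frac{e^{-N\Tr\omega(W)}}{\cal N}\PP_\x\Big[\prod_lP(w_l)\Big]
=d_N\int d\zeta\,\chi\,e^{N\Phi}\Big({\cal F}_*+\frac rN\Big).
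\end{equation}
Here ${\cal F}=\det(1+[{\sf y}][{\sf x}])$, and $\chi$ is a $U(m)$-invariant cutoff near $\cal C$.

\medskip\noindent
{\em iii) Gaussian fluctuations.} At a point of $\cal C$, diagonalize $W$ and $\sigma=1-2\Pi$. By (\ref{side}), a rotation of $\zeta$ turns the integrand into the one built from the points $p_l=w_l^{\sigma_l}$, and turns $\zeta_\Pi$ into $\binom10$. In the chart $\zeta\propto\binom1Z$, the linear terms of $\Phi$ vanish and the quadratic ones are
\begin{equation}\label{quad}
-\sum_{l,l'}\Big(|Z_{ll'}|^2+\tfrac12T^A_{p_lp_{l'}}\bar Z_{ll'}\bar Z_{l'l}+\tfrac12T^B_{p_lp_{l'}}Z_{ll'}Z_{l'l}\Big).
\end{equation}
We have $d_N\int d\zeta\det(1+Z^*Z)^{-N'}=1$. For distinct $w_l$, the Gaussian integral thus gives $\prod D(p_l,p_{l'})^{-1/2}$.

By Section 2, (\ref{quad}) degenerates only on the pairs with $p_{l'}=\bar p_l$, where it equals $-|Z_{ll'}+\bar Z_{l'l}|^2$. Counting dimensions, its kernel is the tangent space to the fiber of $\cal C$ over $W$.

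At $Z=0$ we have ${\sf x}=X$ and ${\sf y}=-Y$, and ${\cal F}_*$ factorizes over the pairs $(p_l,x_j)$. By (\ref{star}), the factor of $(p,x)$ is
\[
\det\left[1-\begin{pmatrix}*&T^B_{px^+}\\T^B_{px^-}&0\end{pmatrix}
\begin{pmatrix}0&T^A_{px^-}\\T^A_{px^+}&*\end{pmatrix}\right]=D(p,x^+)D(p,x^-).
\]

\medskip\noindent
{\em iv) Uniformity in the $w_l$.} A Fourier transformation in $W$ removes the degeneracy. Choose $\kappa$ large, and then $\cal U$ small, so that $(w,\pm)\mapsto\kappa w\pm\theta'(w)$ is a diffeomorphism from ${\cal U}\times\{\pm\}$ onto its image. Put $\Phi_\kappa=\Phi+\frac i2\kappa\Tr W^2$. On $\cal C$,
\begin{equation}\label{Xi}
d_\zeta\Phi_\kappa=0,\qquad d_W\Phi_\kappa=i\,\Xi,\qquad \Xi=\kappa W+\theta'(W)(1-2\Pi).
\end{equation}
Indeed, $d_W\Phi_\kappa$ commutes with $\Pi$ by invariance under $e^{it\Pi}$, so it can be read off from the values of $\Phi$ on $\cal C$. By functional calculus, $W$ and $\Pi$ are smooth functions of $\Xi$. Thus $\Xi$ is a global coordinate on $\cal C$.

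The Hessian of $\Phi_\kappa$ in both variables $(W,\zeta)$ is nondegenerate on $\cal C$. To see this, pair a null vector $(\delta W,\delta\zeta)$ with the tangent vectors of $\cal C$. By (\ref{Xi}) we get $\Tr\delta\Xi\,\delta W=0$ for all $\delta\Xi$, so $\delta W=0$. By iii) the vector is then tangent to $\cal C$, and (\ref{Xi}) shows that it is zero.

Multiply the integral (\ref{f}) by an invariant cutoff in $W$ and by $e^{iN\Tr(\kappa W^2/2-\Xi W)}$, and integrate over $W$. There is at most one critical point with $\re\Phi=0$, and it is nondegenerate. By (B1) the result is $N^{-m^2/2}e^{iN\Tr\vartheta(\Xi)}$ times a compactly supported symbol, plus a negligible term which decreases rapidly in $\Xi$. Here $\vartheta(\xi)$ is the critical value of $\pm\theta(w)+\kappa w^2/2-\xi w$.

For an invariant function $h$, Harish-Chandra's formula reads
\[
\Delta(\xi)\int h(W)e^{-iN\Tr\xi W}dW=c\,N^{-m(m-1)/2}\int\Delta(\w)h(\w)e^{-iN\xi\cdot\w}d\w .
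\]
We invert this transform in $m$ variables by (B1), using $\vartheta''\ne0$. The powers of $N$ cancel. On a smaller $\cal U$ we obtain
\begin{equation}\label{wkb}
\Delta(\w)f(\w)=\sum_\sigma\Big(b_\sigma+\frac{r_\sigma}N\Big)e^{iN\sum\sigma_l\theta(w_l)}+\mbox{negligible},
\end{equation}
with symbols $b_\sigma,r_\sigma$.

The leading coefficients may be found by sending the large parameter in the integral (\ref{f}) to infinity, with $\mu_A,\mu_B$ frozen. For distinct $w_l$, step iii) and (B3) give
\[
b_\sigma=\Delta(\w)\prod_{l,l'}D(p_l,p_{l'})^{-1/2}\prod_{l,j}D(p_l,x_j^+)D(p_l,x_j^-),
\]
and this holds everywhere by continuity.

\medskip\noindent
{\em v) Division.} Under $\PP_\x$ we have $P(w)=\tilde P(w)\prod_j(w-x_j)$. The left hand side of (\ref{wkb}) therefore vanishes when $w_l=x_j$ or $w_l=w_{l'}$. By (B3), $r_\sigma$ is negligible on the hyperplanes $w_l=x_j$, and on $w_l=w_{l'}$ when $\sigma_l=\sigma_{l'}$. Now $b_\sigma$ is the product of exactly these linear factors and of an invertible symbol. By (B4) we may write the coefficient as $b_\sigma(1+r/N)$, and we symmetrize $r$.

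The remainder then vanishes on all the hyperplanes. Its derivatives in $\w$ are polynomially bounded, by Markov's inequality for polynomials on intervals of length $1/N$. By (B2) they are negligible. The remainder thus stays negligible after division by $\Delta(\w)\prod(w_l-x_j)$, which proves (\ref{char}).

\section{Two-point correlation function with a fixed spectrum of $\varphi$}

Let $\ell_i(w)=P(w)/[(w-\lambda_i)P'(\lambda_i)]$ be the Lagrange polynomials of the spectrum. Let $K_k(\x;\w)$ be the quantity (\ref{KR}) with $f=\prod_j\ell_{i_j}(w_j)$. Then $K_k(\x;\x)=R_k(\x)$, and
\[
K_k(\x;\w)=\pm\prod_{j\ne j'}(w_j-x_{j'})\ \PP_\x\Big[\prod_j\tilde P(x_j)\tilde P(w_j)\Big].
\]

We apply (\ref{char}) with $m=2k$, to the points $p_j=w_j^{\sigma_j}$ and $\bar q_j$, where $q_j=x_j^{\epsilon_j}$. The factors which involve $p_l$ and $x_j$ reduce to $D(p_l,q_j)/(w_l-x_j)$. Those which involve $x_j$ alone give $\epsilon_jD(q_j,q_j)^{-1/2}$, times an invertible symbol independent of $\epsilon_j$. Those which involve $x_1$ and $x_2$ give
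\[
-\frac{|D(x_1^+,x_2^+)D(x_1^+,x_2^-)|^2}{(x_1-x_2)^2}\ \frac1{D(q_1,q_2)} .
\]
Hence, up to a negligible multiple of $c_Ne^{N\sum(\omega(w_j)-\omega(x_j))}$,
\begin{equation}\label{K}
K_k=\sum_{\epsilon,\sigma}M_k\,h_k\prod_j\frac{\epsilon_j\,e^{N(L(p_j)-L(q_j))}}{2\pi i\,(x_j-w_j)} .
\end{equation}
Here $h_k=c_Nn_k(\x)(1+r/N)$, with $n_k$ an invertible symbol. We rename the points $q=x^\epsilon$, $p=w^\sigma$, $q'=y^{\epsilon'}$, $p'=w'^{\sigma'}$. Then
\begin{equation}\label{M}
M_1=\frac{D(p,q)}{\sqrt{D(p,p)}\sqrt{D(q,q)}},\qquad
M_2=M_1M_1'\,\frac{D(p,q')D(q,p')}{D(p,p')D(q,q')},
\end{equation}
where a prime on $M_1$ or $h_1$ means evaluation at $(q';p')$. Since $r$ is symmetric, the restriction of $h_k$ to $p_j=q_j$ does not depend on the side of that point.

\begin{prop}
Up to negligible symbols, $h_1=1$ and $h_2=h_1'$ when $p=q$, and $h_2=h_1$ when $p'=q'$. In particular $N(h_k-1)$ is a symbol.
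\end{prop}

To prove this we localize the interpolation formula. For a small fixed $s>0$, put
\[
\chi_w(z)=e^{N(\omega(z)-\omega(w))}\big(1-(z-w)^2/s^2\big)^{2N},
\]
where $\omega$ is continued holomorphically. Let $f$ be an affine function with bounded, possibly random, coefficients. On the rectangle with corners $w\pm s\pm i\eta$, the residue theorem gives
\begin{equation}\label{lag}
f(w)-\sum_{|\lambda_i-w|<s}\ell_i(w)f(\lambda_i)\chi_w(\lambda_i)
=\oint\frac{dz}{2\pi i}\,\frac{P(w)f(z)\chi_w(z)}{P(z)(z-w)} .
\end{equation}

For small fixed $\eta$, the right hand side is exponentially small in $L^2$. Indeed, asymptotic freeness and concentration on the unitary group [17] give
\[
\langle|P(z)|^t\rangle\le e^{tN\re L(z)+o(N)}
\]
for real $t$, locally uniformly off the real axis. Since $|P(w)|\le|P(w+i\eta')|$ for every $\eta'$, the moments of $P(w)e^{-N\omega(w)}$ are $e^{o(N)}$. On the horizontal sides, $\re(L-\omega)\ge c\eta$ and $|1-(z-w)^2/s^2|\le1+\eta^2/s^2$. On the vertical sides, $|P(z)|\ge|\im z|^N$ and $|1-(z-w)^2/s^2|\le3|\im z|/s$, so they contribute $(C\eta)^N$.

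On the other hand, since $\theta'<0$, every symbol $b$ satisfies
\begin{equation}\label{pv}
\frac\epsilon{2\pi i}\,{\rm p.v.}\!\int_{w-s}^{w+s}e^{N(L(w^\epsilon)-L(x^\epsilon))}\chi_w(x)\frac{b(x)}{x-w}\,dx=\frac{b(w)}2+\mbox{negligible}.
\end{equation}
This follows by taking $\theta$ as the variable and integrating by parts, each derivative of the peak costing only $N^{1/2}$.

Take the mean of (\ref{lag}) with $f=1$, and use (\ref{K}) and (\ref{pv}). The terms with $\sigma\ne\epsilon$ drop out, because $M_1(q;\bar q)=0$. We find that $c_N$ is of order one and that $h_1(q;q)-1$ is negligible.

Next write (\ref{lag}) at $w'$ with $f(z)=z-\lambda_i$. Multiply by $\delta(x-\lambda_i)\ell_i(w)e^{N(\omega(x)-\omega(w))}$, sum over $i$, and take the mean. We find that
\[
e^{N(\omega(x)-\omega(w))}\Big[\int_{w'-s}^{w'+s}K_2(x,y;w,w')(y-x)\chi_{w'}(y)\,dy-(w'-x)K_1(x;w)\Big]
\]
is exponentially small in $L^1(dx)$. We have used the Cauchy--Schwarz inequality and the bound
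\[
\Big\langle\sum_{\lambda_i\in\cal U}\ell_i(w)^2e^{2N(\omega(\lambda_i)-\omega(w))}\Big\rangle\le N^C,
\]
which follows from (\ref{KR}) and (\ref{char}) with $k=1$, $m=2$.

After multiplication by $(x-w)(w-w')$, we may apply (\ref{pv}) in $y$ and then (B3) in $(x,w)$. We divide first by $1+c_N$, since the constant for $k=2$ is not yet known to be bounded. It follows that this constant is of order one, and that $(w'-x)(w-w')M_1(h_2-h_1)$ is negligible at $p'=q'$. By (B4) so is $h_2-h_1$. The remaining identity follows by symmetry, and (B2) controls the derivatives. Finally $c_Nn_k(\x)(1+r/N)=1$ at $p_j=q_j$, up to a negligible symbol, which gives the last assertion of Proposition 3.

\medskip
We can now prove Theorem 1. Define
\[
\DD f(x)=-\sum_{\epsilon,\sigma}\frac\epsilon{2\pi i}\,\partial_w\Big[e^{N(L(p)-L(q))}f(q;p)\Big]_{w=x},
\]
and let $\DD'$ act in the same way on $(q';p')$. Letting $\w\to\x$ in (\ref{K}) gives, up to negligible terms,
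\begin{equation}\label{R}
R_1=\DD(M_1h_1),\qquad R_{2c}=\DD\DD'(M_2h_2-M_1M_1'h_1h_1').
\end{equation}

By Proposition 3, the function $M_1(h_1-1)$ vanishes at $w=x$ for all signs, up to a negligible symbol. In the same sense, the last bracket of (\ref{R}) vanishes at $w=x$ and at $w'=y$, as does $M_2-M_1M_1'$. In these expressions the derivatives never act on the exponentials, and no power of $N$ is lost. In particular $R_1=\DD M_1+O(1/N)$.

If $D(p,p')$ or $D(q,q')$ joins opposite sides of the axis, exactly two of the four factors in the numerator of $M_2$ do so as well. Thus $M_2$ is a symbol times a rational function of the differences, homogeneous of degree at least zero. Its derivatives of order at most two, at $w=x$, $w'=y$, are $(x-y)^{-2}$ times symbols. Consequently
\begin{equation}\label{err}
R_{2c}=\DD\DD'(M_2-M_1M_1')+\frac{e(x,y)}{N(x-y)^2}+\mbox{negligible},
\end{equation}
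where $e$ is a sum of symbols multiplied by $e^{ij\Theta(x)+ij'\Theta(y)}$, with $j,j'\in\{0,\pm1\}$.

It remains to carry out the differentiations. At $p=q$ we have $M_1=1$ and $\partial_wM_1=0$. At $p=\bar q$ we have $M_1=0$ and $\partial_wM_1=2\pi i\epsilon\gamma(x)$, by (\ref{D}). Hence $\DD M_1=N\rho-2\gamma\cos\Theta$, which proves (\ref{one}).

In (\ref{err}), the terms with $p=q$ and $p'=q'$ give
\[
\frac1{4\pi^2}\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\,\partial_x\partial_y\log D(q,q')=-\frac1{2\pi^2}\partial_x\partial_y\log\Lambda .
\]
Those with $p=\bar q=x^+$ and $p'=q'$ give $-\frac i\pi\gamma(x)e^{i\Theta(x)}\partial_y\log\Lambda$. With their conjugates, and the terms in which $x$ and $y$ are exchanged, they form the second line of (\ref{T}). For $p=\bar q$ and $p'=\bar q'$, the cross-ratio in (\ref{M}) equals $\Lambda^{2\epsilon\epsilon'}$, which gives the third line. This proves (\ref{two}) for $|x-y|\ge1/N$.

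The function $\Lambda^2/[4\pi^2\gamma(x)\gamma(y)(x-y)^2]$ is smooth, positive, symmetric, and equal to one on the diagonal. Therefore
\begin{equation}\label{short}
{\cal T}[D]=-\frac{\sin^2N(\theta(x)-\theta(y))}{\pi^2(x-y)^2}
-\frac2\pi\,\frac{\gamma(x)\sin\Theta(x)-\gamma(y)\sin\Theta(y)}{x-y}+O(1).
\end{equation}
At fixed $N$, both ${\cal T}[D]$ and $R_{2c}$ are bounded. Hence $e$ vanishes to second order on the diagonal. Its second derivatives are $O(N^2)$, so $|e|\le CN^2(x-y)^2$. This proves (\ref{two}) for $|x-y|\le1/N$ and completes the proof of Theorem 1.

\section{Two-point correlation function with a general potential}

We now prove Theorem 2 by conditioning on the spectrum $B$ of $\varphi$. We use three standard facts ([3], Chapter 11; [17], Section 2.6):
\begin{itemize}
\item $\mu_B$ leaves a given neighborhood of $\nu$ with probability at most $e^{-cN^2}$;
\item ${\rm Prob}(\|\varphi\|>t)\le e^{-cNt^d}$ for large $t$;
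\item $\Var\Tr f(\varphi)\le C\,{\rm Lip}(f)^2$, by the Christoffel--Darboux formula.
\end{itemize}

Enlarge $C_0$. The spectra to which Theorem 1 does not apply are then negligible even pointwise. Indeed, write $R_2(x,y)$ by Weyl's formula, using the density of $H$. The squared Vandermonde determinant is a polynomial of degree less than $2N$ in each of $x$ and $y$. By Nikolskii's inequality it is at most $N^C$ times its integral over a square of side $1/N$ around $(x,y)$. Moving $(x,y)$ in this square changes $N\Tr V(\varphi)$ by at most $C(1+\|\varphi\|)^{d-1}$. The exceptional contribution is thus at most $N^C\langle e^{C(1+\|\varphi\|)^{d-1}}\rangle$, the average being restricted to a slightly larger exceptional event. This is negligible, and the same argument applies to $R_1$.

Averages are from now on conditioned on the complementary event. Up to negligible terms,
\begin{equation}\label{cond}
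R_{2c}(x,y)=\langle R^B_{2c}(x,y)\rangle+{\rm Cov}\big(R_1^B(x),R_1^B(y)\big).
\end{equation}

By the implicit function theorem, $\rho_B(x)$ is a Lipschitz function of $N^{-1}\Tr(z-B)^{-1}$, in the supremum norm on a compact subset of the upper half plane. The variance bound and Cauchy's formula show that $N(\rho_B-\langle\rho_B\rangle)$ is bounded in $L^2$. By (\ref{one}), the covariance in (\ref{cond}) is then $O(1)$. Moreover $N(\theta_B(x)-\theta_B(y))-\pi\int_x^yR_1$ is $O(|x-y|)$ in $L^2$. We insert (\ref{two}) and (\ref{short}) into (\ref{cond}), and use
\[
|\sin^2s-\sin^2t|\le|s-t|\min(1,|s+t|).
\]
This proves (\ref{sine}).

Suppose now that $V$ is one-cut regular. Then [18] the holomorphic field
\[
\xi(z)=N\int\log(v(z)-b)\,d(\mu_B-\nu)(b)
\]
is asymptotically a centered Gaussian field, with convergence of all moments. Its covariance is $-\log(1-\tau(z)\tau(w))$. Since (\ref{L}) is stationary in $u,v$, we have $N(L_B-L)=\xi+o(1)$ in every moment, together with derivatives.

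Put $Z=N(L_B-L)(p)-N(L_B-L)(q)$, and define $Z'$ similarly. For $|x-y|\ge\varepsilon$, equations (\ref{err}) and (\ref{cond}) give
\[
R_{2c}=\DD\DD'\Big\{\langle e^{Z+Z'}M_2^B\rangle-\langle e^ZM_1^B\rangle\langle e^{Z'}M_1'^B\rangle\Big\}+O(1/N),
\]
where $\DD$ is built from the deterministic $L$.

The braces again vanish at $w=x$ and at $w'=y$, so the derivatives act only on them. At these points $Z$ and $Z'$ are purely imaginary, and we may pass to the Gaussian limit. The Gaussian averages of $e^Z$ and $e^{Z+Z'}$ are the expressions (\ref{M}) with $D(z,w)$ replaced by $1-\tau(z)\tau(w)$. The net effect is to replace $D$ by $D_V$. The differentiations of Section 5 then give $R_{2c}={\cal T}[D_V]+o(1)$.

For $|x-y|\le\varepsilon$, formula (\ref{short}) holds for $D_V$ as well. Together with the proof of (a), it gives $R_{2c}-{\cal T}[D_V]=O(N/(1+N|x-y|))$. This is $O(\varepsilon+1/N)$ times the envelope. Letting $\varepsilon\to0$ proves (\ref{full}).

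\section{Discussion}

The function $D$ of the smoothed theory thus determines the oscillations too. We end with three remarks.

(1) For Gaussian $\varphi$ of unit width, $\tau=G$ and $D_V=(z-w)/(u(z)-u(w))$, which is the representation of [1]. For $V=\frac12\varphi^2+g\varphi^4$ with $g>0$, one has $t_1G=\tau+4gt_1^4\tau^3$. Up to factors depending on one variable only,
\[
D_V=\frac{z-w}{u(z)-u(w)}\Big[1+4gt_1^4\big(\tau(z)^2+\tau(z)\tau(w)+\tau(w)^2\big)\Big].
\]
To first order in $g$, the function $-\partial_z\partial_w\log D_V$ is eq.~(6.9) of [1].

(2) The pointwise formula needs no short distance cutoff, so it applies to rough observables. Let $\Sigma^2(n)$ be the number variance of the sine process. For large $n$ it equals $\pi^{-2}(\log2\pi n+\gamma_E+1)+o(1)$, where $\gamma_E$ is Euler's constant [19].

\begin{cor}
In the setting of Theorem 1 or of Theorem 2(a), let $I$ be an interval and $N$ be large. Then $\Var\Tr f(H)\le C\|f\|^2_{H^{1/2}}$ for every real $f$ supported in $I$. If an interval $J\subset I$ contains $n$ levels on average, the variance of their number is $\Sigma^2(n)+O\big(|J|\log(2+1/|J|)\big)$.
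\end{cor}

Indeed, for a slightly larger interval $I'$,
\begin{align*}
\Var\Tr f(H)={}&-\frac12\int_{I'}\!\int_{I'}(f(x)-f(y))^2R_{2c}\,dx\,dy\\
&+\int f(x)^2\Big[R_1(x)+\int_{I'}R_{2c}(x,y)\,dy\Big]dx .
\end{align*}
We have $(x-y)^{-2}=\theta'(x)\theta'(y)/(\theta(x)-\theta(y))^2+O(1)$. Hence the first term of (\ref{short}) integrates over $y\in I'$ to $-N\rho(x)+O(1)$. The second term is a bounded Dirichlet integral, and the error in (\ref{two}) also integrates to $O(1)$. The bracket is therefore bounded on $I$, and by (\ref{cond}) it remains so after averaging over $B$. The bound $|R_{2c}|\le C(x-y)^{-2}$ gives the first assertion. For the second, take $f=1_J$ and use $N\theta/\pi$, or $N\langle\theta_B\rangle/\pi$, as the variable. The corrections to the sine law are $O(1/|x-y|)$, and they integrate to the stated error.

(3) The proof is restricted to the bulk and to unitary symmetry, whereas [4] and [5] also cover the orthogonal class. For potentials which are not one-cut regular, we have not determined $R_{2c}$ at separations of order one.

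\appendix
\section*{Appendix A: Integration over the eigenvectors}
\setcounter{section}{1}\setcounter{equation}{0}

We prove Proposition 1. Put $\alpha(a)=\binom1{\x-a}$ and $\beta(b)=\binom1b$, with $k\times k$ blocks. If $\psi_i^*$ are the rows of $\Psi_A$, then
\[
{\sf F}_A^*f(A){\sf F}_A=\sum_if(a_i)\,\alpha(a_i)\psi_i\psi_i^*\alpha(a_i)^* .
\]
Let $Q\ge0$ be such that $\alpha^*Q\alpha>0$ at every $a_i$. Insert $1=e^{N\Tr Q(\Gamma-\Gamma_A)}$ and Fourier transform the delta function. This gives
\begin{align}
\int d\Psi_A\,\delta(\Gamma_A-\Gamma)&=c_N\int dT\,e^{NS_A(\Gamma,Q+iT)},\label{four}\\
S_A(\Gamma,Q)&=\Tr Q\Gamma-\int\log\det\alpha^*Q\alpha\ d\mu_A ,\nonumber
\end{align}
where $T=\big(\begin{smallmatrix}T_0&T_1\\T_1&T_2\end{smallmatrix}\big)$ has Hermitian blocks. The same formulas hold for $B$.

Three separated intervals each carry a fixed fraction of the $b_i$. By interpolation, $\|\beta^*T\beta\|\ge c|T|$ throughout one of them. Hence
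\begin{equation}\label{decay}
\re S_B(\Gamma,Q+iT)\le S_B(\Gamma,Q)-c\log\big(1+c|T|^2/\|Q\|^2\big).
\end{equation}
The same bound holds for $A$ when $|T_1|+|T_2|\le c'|T_0|$, with $c'$ small.

\medskip\noindent
{\em The saddle point.} Let $g_1,g_2$ be the block rows of $g(\x)$. Let $Q_A,Q_B$ be the entrywise real parts of $g_1^*g_1$ and $g_2^*g_2$. They are positive definite, and their sum is $\Gamma_*^{-1}$. By (\ref{g}) and (\ref{L}),
\[
S_*:=S_A(\Gamma_*,Q_A)+S_B(\Gamma_*,Q_B)-\log\det\Gamma_*=2k-2\sum_j\omega(x_j).
\]
Writing $Q=g^*\hat Qg$, we have $\hat Q_A+\hat Q_B=1$ and $\hat\alpha^*\hat Q_A\hat\alpha=\hat\beta^*\hat Q_B\hat\beta=1$.

For general $\Gamma>0$, define $Q_A(E)=g^*e^{-E/2}\hat Q_Ae^{-E/2}g$, and likewise $Q_B(E)$. Put
\[
\phi(E)=S_A(\Gamma,Q_A(E))+S_B(\Gamma,Q_B(E))-\log\det\Gamma-S_* .
\]
Expanding with the help of (\ref{iso}), we find $\phi=-\frac12(q_A+q_B)+O(|E|^3)$, where
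\[
q_B(E)=\int\Big(\|\hat Q_B^{1/2}E\hat\beta\|_2^2-\big\|\tfrac12\hat\beta^*(\hat Q_BE+E\hat Q_B)\hat\beta\big\|_2^2\Big)d\mu_B ,
\]
and $q_A$ is analogous. Since $\hat Q_B^{1/2}\hat\beta$ is an isometry, $q_B\ge0$, and similarly $q_A\ge0$.

If $q_B(E)=0$, then $E'=g^{-1}Eg$ preserves the range of $\beta(b)$ for three values of $b$. The quadratic polynomial $(-b,1)E'\binom1b$ then vanishes, so $E'=e\oplus e$ for a $k\times k$ matrix $e$.

On the support of (\ref{P}) we have $\Gamma\in\cal G$ and $\|\Gamma\|\le C$. We claim that these two conditions imply
\begin{equation}\label{coer}
q_B(E)\ge c|E|^2 .
\end{equation}
Otherwise, along a sequence of parameters and measures, $E/|E|$ tends to a null vector $E_\infty$, with $E'_\infty=e\oplus e\ne0$. The matrix $e$ is diagonalizable with real spectrum.

Suppose first that $|E|\to t<\infty$. From $\Gamma=\exp(E')\Gamma_*$ and $\Gamma_{00}=1$ we get $(\exp(te)-1)/t=0$, which is read as $e=0$ if $t=0$. In either case $e=0$, a contradiction.

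Suppose next that $|E|\to\infty$. Since $\Gamma$ is bounded, $E_\infty\le0$. Let $f$ be an eigenvector of $e^*$ with a negative eigenvalue. Then $\xi=(g^*)^{-1}\binom f0$ tends to such an eigenvector of $E_\infty$. As $e^E$ is bounded, $f^*\Gamma_{00}f=\xi^*e^E\xi\to0$. This contradicts $\Gamma_{00}=1$, and (\ref{coer}) is proved.

\medskip\noindent
{\em Away from the saddle point.} Put $s_A(E)=\min_{Q\ge0}S_A(\Gamma,Q)-S_A(\Gamma_*,Q_A)$. Lagrange duality, for a strictly feasible concave problem, gives
\[
s_A(E)=\max\Big\{\frac1N\sum_i\log\det t_i:\ t_i>0,\ \frac1N\sum_i\hat\alpha(a_i)t_i\hat\alpha(a_i)^*\le e^E\Big\}.
\]
By (\ref{iso}), the map in the constraint is positive and unital. For $0<\lambda\le1$, the function $t^\lambda$ is operator concave and operator monotone. By the operator Jensen inequality [20], if $(t_i)$ is feasible for $E$, then $(t_i^\lambda)$ is feasible for $\lambda E$. Hence $s=s_A+s_B-\Tr E$ satisfies $\lambda s(E)\le s(\lambda E)\le\phi(\lambda E)$. With (\ref{coer}), this gives on the support
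\begin{equation}\label{glob}
s(E)\le-c\min(|E|,|E|^2).
\end{equation}

The minimizing $Q$ satisfy $\Tr Q\Gamma=k$, so $\|Q\|\le Ce^{|E|}$. Cover the region $t\le|E|\le t+1$ by $N^Ce^{Ct}$ cells, on each of which $N\log\det\Gamma$ and $N\Tr Q\Gamma$ vary by $O(1)$. On each cell use the minimizers at one of its points. Bound the $B$ factor pointwise by (\ref{four}) and (\ref{decay}). Bound the integral of the $A$ factor over the cell by
\[
Ce^{N\Tr Q\Gamma}\int d\Psi_A\,\delta(\Psi_A^*\Psi_A-1)\,e^{-N\Tr Q\Gamma_A},
\]
which is a Fourier integral over $T_0$ alone and obeys (\ref{decay}). By (\ref{glob}), the region contributes at most
\[
c_Ne^{NS_*}N^Ce^{Ct-cN\min(t,t^2)} .
\]
Summing over $t$ gives the exponential bound on $\PP_\x-\PP^0_\x$.

\medskip\noindent
{\em Near the saddle point.} We use (\ref{four}) with $Q_A(E)$ and $Q_B(E)$. By Wick's theorem, $\cal F$ becomes a polynomial in $1/N$ whose coefficients are symbols, uniformly in $T_A,T_B$. Its leading coefficient at $E=T_A=T_B=0$ is ${\cal F}_*$. The phase is
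\[
S=S_A(\Gamma,Q_A(E)+iT_A)+S_B(\Gamma,Q_B(E)+iT_B)-\log\det\Gamma-S_* .
\]
It is critical at that point, by (\ref{iso}), and $\re S\le-c|E|^2-c\log(1+|T_B|^2)$.

Large values of $T$ are negligible. The region $|T_B|\ge1$, $|T_A|\le C(1+|T_B|)$ is handled by (\ref{decay}). When $|T_A|\ge C(1+|T_B|)$, either the block $T_0$ of $T_A$ dominates and (\ref{decay}) applies to $A$, or $|d_\Gamma S|\ge c|T_A|$. In the latter case we integrate by parts in $\Gamma$, the higher derivatives of $S$ in $\Gamma$ being bounded.

If $\re S=0$, then $E=0$, $T_B=0$, and $\alpha^*T_A\alpha=0$ on the support of the measure. If in addition $d_\Gamma S=0$ along $\cal G$, the blocks $T_1,T_2$ of $T_A$ vanish, and then so does $T_0$. The critical point is therefore unique.

The real part of the Hessian is negative semidefinite, so a null vector is annihilated by its real and imaginary parts separately. The argument just given, applied to this vector with (\ref{coer}), shows that it is zero. Proposition 1 now follows from (B1).

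\section*{Appendix B: Oscillatory integrals}

All statements are local and uniform in the parameters.

\medskip\noindent
(B1) Let $S$ and $b$ be symbols, with $\re S\le0$ and $b$ compactly supported in the integration variable. The region where $|dS|^2-\re S\ge c$ contributes negligibly to $\int e^{NS}b$. A uniformly nondegenerate critical point with $\re S=0$, depending smoothly on the parameters, contributes $e^{NS}\det(-NS''/2\pi)^{-1/2}(b+r/N)$. These are Theorems 7.7.1 and 7.7.5 of [21]. The expansion holds to all orders, so $r$ is a symbol by the interpolation inequalities used in (B2).

\medskip\noindent
(B2) If each derivative of a function is bounded by a power of $N$, and the function is negligible in $L^1$, then all its derivatives are negligible. This follows from the Gagliardo--Nirenberg inequalities.

\medskip\noindent
(B3) Let $b_\sigma$ and $\phi_\sigma$ be symbols, with $\phi_\sigma$ real and $|d\phi_\sigma-d\phi_{\sigma'}|\ge c$. If $\sum b_\sigma e^{iN\phi_\sigma}$ is negligible in $L^1$, so is each $b_\sigma$. If the sum tends to zero uniformly, so does each $b_\sigma$. To see this, multiply by $e^{-iN\phi_\sigma}$ and convolve on the scale $N^{-1/2}$ with a kernel having many vanishing moments. This reproduces $b_\sigma$ and removes the other terms, to any given order.

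\medskip\noindent
(B4) If a symbol multiplied by a non-zero linear form is negligible, the symbol is negligible in $L^1$, and (B2) applies. It follows, by repeated use of Taylor's formula, that a symbol which is negligible on several distinct hyperplanes is the product of their linear forms and of a symbol, up to a negligible symbol.

\begin{center}{\bf References}\end{center}
\begin{description}
\item[1)] E. Br\'ezin, S. Hikami and A. Zee, Phys. Rev. {\bf E51} (1995) 5442.
\item[2)] B. Collins, J. Mingo, P. \'Sniady and R. Speicher, Doc. Math. {\bf 12} (2007) 1.
\item[3)] L. Pastur and M. Shcherbina, Eigenvalue distribution of large random matrices (AMS, 2011).
\item[4)] Z. Bao, K. Schnelli and Y. Xu, arXiv:2001.07661.
\item[5)] Z. Che and B. Landon, arXiv:1701.00513.
\item[6)] E. Br\'ezin and A. Zee, Nucl. Phys. {\bf B402} (1993) 613.
\item[7)] E. Br\'ezin and S. Hikami, arXiv:cond-mat/9605046 and cond-mat/9702213.
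\item[8)] Y. He and A. Knowles, arXiv:1808.09436.
\item[9)] S. Mandt and M. R. Zirnbauer, J. Phys. {\bf A43} (2010) 025201.
\item[10)] S. Belinschi and H. Bercovici, J. Anal. Math. {\bf 101} (2007) 357.
\item[11)] Z. Bao, L. Erd\H os and K. Schnelli, arXiv:1508.05905.
\item[12)] Y. V. Fyodorov, Comm. Math. Phys. {\bf 363} (2018) 579; A. Maltsev and M. Osman, arXiv:2310.11429.
\item[13)] U. Haagerup, Fields Inst. Commun. {\bf 12} (1997) 127.
\item[14)] M. R. Zirnbauer, J. Phys. {\bf A29} (1996) 7113.
\item[15)] A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. {\bf 75} (1995) 902.
\item[16)] R. Howe, Perspectives on invariant theory, Israel Math. Conf. Proc. {\bf 8} (1995) 1.
\item[17)] G. Anderson, A. Guionnet and O. Zeitouni, An introduction to random matrices (Cambridge, 2010).
\item[18)] K. Johansson, Duke Math. J. {\bf 91} (1998) 151; G. Borot and A. Guionnet, Comm. Math. Phys. {\bf 317} (2013) 447.
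\item[19)] F. J. Dyson and M. L. Mehta, J. Math. Phys. {\bf 4} (1963) 701.
\item[20)] M.-D. Choi, Illinois J. Math. {\bf 18} (1974) 565.
\item[21)] L. H\"ormander, The analysis of linear partial differential operators I (Springer, 1983).
\end{description}
\end{document}
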